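# Slow Subspace-Learning with Bounded Memory: A Tight Lower Bound for Two Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of bounded memory in a basic example of slow subspace-learning. A stationary process in $\mathbb R^n$ redraws one of two classes with probability $\lambda$ per step. The class is visible along an unknown direction, orthogonal to which there is class-dependent noise of amplitude at most $\sigma$. The learner has to find a quadratic form which decides class-equality with a fixed error below $1/4$. Suppose that $\sigma$ is large and that $\lambda$ is polynomially small in $n$ and $\sigma$. Then Maurer's batch algorithm, with a data-dependent threshold, needs $O(1/\lambda)$ observations. With any memory between $Cn\log n$ and $n^2/\sigma^4$ bits, $\Theta(\sigma/\lambda)$ observations are necessary and sufficient. The lower bound allows arbitrary update rules and unlimited computation. Its proof applies a transportation inequality to a chain of random rotations.

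## 1 Introduction

Features which change slowly in time tend to carry information on the categories behind a stream of stimuli. Maurer [9] turns this principle into an algorithm. For a centered stationary process $X$ he maximizes an empirical version of
$$L_\alpha(P)=\mathbb E\left[\alpha\|PX_1\|^2-(1-\alpha)\|P(X_1-X_0)\|^2\right]$$
over orthogonal projections $P$ of rank $d$. He bounds the estimation error and shows that a large value of $L_\alpha(P)$ makes the projected distance a good detector of class-equality.

These guarantees concern a batch algorithm, which stores the sample or an $n\times n$ matrix. The experiments in [9] use an online rule which stores only $O(d)$ vectors, and the design of memory-bounded implementations is left as a problem. We ask how close any such implementation can come to the batch algorithm.

**The processes.** We work with the two-class example of [9, section 5.1]. Let $(Y_t)$ be the stationary chain on $\{-1,1\}$ whose value is redrawn uniformly with probability $\lambda$ at each step. Given the labels, the stimuli $X_t\in\mathbb R^n$ are independent, and the law of $X_t$ depends only on $Y_t$. For $\sigma\ge1$ let $\mathcal M(n,\sigma,\lambda)$ be the set of centered processes of this kind for which there is a unit vector $a$ with
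$$\langle a,X_t\rangle=Y_t/2\ \text{ a.s.},\qquad \mathbb E[X_tX_t^\top|Y_t]\preceq\sigma^2I,\qquad \mathbb E[\|X_t\|^4|Y_t]\le3n^2\sigma^4 .$$
Thus $X_t$ is the signal $Y_ta/2$ plus noise orthogonal to $a$. The law of the noise may depend on the class, and our lower bound makes essential use of this. We write $y\mu$ and $N_y$ for the mean and covariance of class $y$, and put $N=(N_++N_-)/2$.

Such a process is exponentially $\beta$-mixing and its classes are autoergodic in the sense of [9]. The projection onto $a$ separates them perfectly and has objective value $\alpha/4-\lambda(1-\alpha)/2$.

**The learners.** An *$s$-bit learner* reads $X_0,\dots,X_m$ and keeps a state
$$Z_t=f_t(Z_{t-1},X_t,\omega)\in\{0,1\}^s .$$
The initial state is fixed, the $f_t$ are arbitrary measurable maps, and $\omega$ is an independent random seed. From $(Z_m,\omega)$ the learner computes a positive semidefinite matrix $W$. Two stimuli are assigned to the same class iff $\langle x-x',W(x-x')\rangle<1$. We denote by $\mathrm{Err}(W)$ the error probability of this rule for two independent draws from the stationary distribution. The rule of [9] corresponds to $W=P/\alpha$.

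**The lower bound.** The expected number of class changes in the sample is $m\lambda/2$. When memory is well below $n^2$, the attainable ratio of signal to noise is limited by the square of this number.

**Theorem 1.** *Let $s\ge n$ and let $k$ be an integer with $6\le k\le2\sigma^2$. For every $s$-bit learner there is a process in $\mathcal M(n,\sigma,\lambda)$ with Gaussian classes such that, with probability at least*
$$1-\frac{m\lambda}{k}-\frac{128\,k^4s}{n^2},$$
*the output $W$ satisfies*
$$\langle\mu,W\mu\rangle\le\frac{4k^2}{\sigma^2}\operatorname{tr}(WN)\qquad\text{and}\qquad \mathrm{Err}(W)\ge\frac14-2\left(\frac k\sigma\right)^{1/3}.\tag{1}$$
*If in addition $k\le\sigma/2$ and $W$ is a positive multiple of a projection $P$, then on the same event $L_\alpha(P)\le0$ for all $\alpha\in[0,1/2]$.*

There is no restriction on the rank of $W$. Raising the output dimension or passing from projections to general positive operators therefore does not help.

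**Matching algorithms.** Maurer remarks that orthogonal noise should increase the number of observations needed. For sufficiently slow processes, whether it does so depends on the memory.

**Theorem 2.** *There is an absolute constant $A$ with the following property. Let $\epsilon\in(0,1)$ and $\lambda\le(\epsilon/(2n\sigma))^A$. For every process in $\mathcal M(n,\sigma,\lambda)$, each of the following learners achieves $\mathrm{Err}\le\epsilon$ with probability at least $0.9$.*

1. *The batch algorithm of [9] with $d=1$, $\alpha=\epsilon/16$ and a threshold computed from the data. It uses $m=\lceil200/\lambda\rceil$ and $O(n^2\log(1/\lambda))$ bits.*
2. *A learner with $O(n\log(2n\sigma/\epsilon))$ bits and $m=O(\sigma/(\lambda\sqrt\epsilon))$, whose output has rank one.*

Both learners may use the values of $n,\sigma,\lambda,\epsilon$, but they see no labels. The two theorems together determine the sample complexity over a wide range of memory sizes.

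**Corollary 1.** *For every $\epsilon\in(0,1/4)$ there are $c,C>0$ such that the following holds. If $\sigma\ge C$, $\lambda\le n^{-C}$ and*
$$Cn\log(2n)\le s\le n^2/\sigma^4,$$
*then the least $m$ with which an $s$-bit learner achieves $\mathrm{Err}\le\epsilon$ with probability $0.9$ throughout $\mathcal M(n,\sigma,\lambda)$ lies between $c\sigma/\lambda$ and $C\sigma/\lambda$.*

Within this range additional memory saves at most a constant factor. For fixed $\delta\in(0,1)$, the choice $\sigma=n^{\delta/4}$ shows that every learner with $n^{2-\delta}$ bits needs $\Omega(n^{\delta/4})$ times as many observations as the batch algorithm.

**Earlier work.** For principal component analysis, Oja's rule nearly matches the standard perturbation bounds for the batch method, with independent data [7] and with Markovian data [8]; see also [6]. Our comparison is with the actual performance of the batch method, which in this example is much better than such bounds.

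The closest memory lower bound we know is due to Dagan, Kur and Shamir [3]. They show that quadratic memory is needed to find an approximate null vector of about $n$ vectors in a single pass. Here the data can be revisited indefinitely, and we determine the order of the number of visits required. For linear regression with independent samples and small quadratic memory, Sharan, Sidford and Valiant [13] prove a loss in sample size which is doubly logarithmic in the accuracy. They conjecture a polynomial dependence on the condition number. We obtain a polynomial loss, but from temporal dependence, so our result does not decide their conjecture. Recent trade-offs for hidden directions and planted structures [4, 15] also concern independent samples.

The division of a chain into odd and even links is taken from Arjevani and Shamir [2], who adapt Nesterov's quadratic [10] to distributed optimization. Their bounds for several rounds require the machines to build their iterates by prescribed linear operations, while their bound for unrestricted algorithms concerns one round. We place a random rotation on each link and prove a bound for any number of rounds with arbitrary messages of bounded length. The induction follows the pattern of pointer chasing arguments [11, 14], with a transportation distance as the measure of progress.

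## 2 Preliminaries

We write $\|\cdot\|_2$ for the Hilbert-Schmidt norm and $\|\cdot\|$ for the Euclidean and operator norms. The appendix lists the main notation.

### 2.1 The objective

A stimulus has covariance $C=\mu\mu^\top+N$. Since $\mathbb E(Y_1-Y_0)^2=2\lambda$, the velocity $X_1-X_0$ has covariance $2\lambda\mu\mu^\top+2N$. Therefore
$$L_\alpha(P)=\big(\alpha-2\lambda(1-\alpha)\big)\|P\mu\|^2-(2-3\alpha)\operatorname{tr}(PN).\tag{2}$$
From $\langle a,X\rangle=Y/2$ we also get $N_ya=0$, $\langle a,\mu\rangle=1/2$ and $Ca=\mu/2$.

### 2.2 Transportation on the rotation group

For probability measures on a Euclidean space, let $\mathcal W(\nu,\nu')$ be the infimum of $(\mathbb E\|b-b'\|^2)^{1/2}$ over all couplings of $b\sim\nu$ and $b'\sim\nu'$. For matrices we use the Hilbert-Schmidt norm. If $h$ is 1-Lipschitz, Minkowski's inequality gives
$$\|h\|_{L_2(\nu)}\le\|h\|_{L_2(\nu')}+\mathcal W(\nu,\nu').\tag{3}$$

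Let $p\ge4$. Denote by $\eta$ the Haar probability measure on $SO(p)$ and by $\upsilon$ the uniform distribution on the unit sphere of $\mathbb R^p$. Every probability measure $\gamma$ on $SO(p)$ satisfies
$$\mathcal W(\gamma,\eta)^2\le\frac8{p-2}\,\mathrm{KL}(\gamma\|\eta).\tag{4}$$
Indeed, on a compact connected manifold with Ricci curvature at least $K>0$, the normalized volume satisfies this inequality for the geodesic distance with constant $2/K$. This follows from the Bakry-Émery criterion and the theorem of Otto and Villani [12]. For $SO(p)$ with the Hilbert-Schmidt metric, $K=(p-2)/4$ [1, Appendix F], and geodesics are at least as long as chords.

For a unit vector $b$, let $\gamma b$ be the law of $Ub$ when $U\sim\gamma$.

**Lemma 1.** *For probability measures $\gamma$ on $SO(p)$ and $\nu$ on the unit sphere,*
$$\left(\int\mathcal W(\gamma b,\upsilon)^2\,d\nu(b)\right)^{1/2}\le\mathcal W(\nu,\upsilon)+\frac4p\sqrt{\mathrm{KL}(\gamma\|\eta)}.$$

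*Proof.* Put $h(b)=\mathcal W(\gamma b,\upsilon)$. Rotations preserve distances, so $\mathcal W(\gamma b,\gamma b')\le\|b-b'\|$ and $h$ is 1-Lipschitz. Let $(U,U')$ be an optimal coupling of $\gamma$ and $\eta$. For each $b$ the vector $U'b$ has law $\upsilon$, whence $h(b)^2\le\mathbb E\|(U-U')b\|^2$. Integration and (4) give
$$\int h^2d\upsilon\le\frac{\mathbb E\|U-U'\|_2^2}{p}\le\frac{16}{p^2}\,\mathrm{KL}(\gamma\|\eta).$$
Now apply (3). □

The coefficient of $\mathcal W(\nu,\upsilon)$ is exactly one, so errors only add up when the lemma is iterated.

## 3 A Chain of Rotations

We first prove a general statement about communication, which the next section applies to learners.

Let $U_1,\dots,U_\ell$ be independent with law $\eta$. Fix a unit vector $e\in\mathbb R^p$ and set
$$a_0=e,\qquad a_j=U_ja_{j-1}.$$
One player holds the rotations of odd index, the other those of even index. Write $V_j$ for the tuple of rotations whose index has the parity of $j$. The players alternate in sending messages $M_j\in\{0,1\}^s$, where $M_j$ is a measurable function of $V_j$ and $M_1,\dots,M_{j-1}$.

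With $\ell$ messages they can pass along approximations of $a_1,\dots,a_\ell$. With fewer messages they learn very little about $a_\ell$, unless the messages are long.

**Theorem 3.** *Every unit vector $z$ computed from $M_1,\dots,M_{\ell-1}$ satisfies*
$$\left(\mathbb E\langle z,a_\ell\rangle^2\right)^{1/2}\le\frac1{\sqrt p}+\frac{4\ell\sqrt s}{p}.$$

*Proof.* For $0\le j<\ell$ let $\mathcal F_j$ be generated by $U_1,\dots,U_j$ and $M_1,\dots,M_j$.

We claim that the players' inputs are conditionally independent given $\mathcal F_j$. This holds for $j=0$. To pass from $\mathcal F_{j-1}$ to $\mathcal F_j$ we reveal $(U_j,M_j)$, which, given $\mathcal F_{j-1}$, is a function of $V_j$ alone. This preserves conditional independence and leaves the conditional law of $V_{j+1}$ unchanged.

Let $\gamma_j$ and $\nu_j$ be the conditional laws of $U_j$ and $a_j$ given $\mathcal F_{j-1}$. We have just seen that $\gamma_{j+1}$ is already $\mathcal F_{j-1}$-measurable. Define
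$$\delta_j=\left(\mathbb E\,\mathcal W(\nu_j,\upsilon)^2\right)^{1/2},\qquad I_j=\mathbb E\,\mathrm{KL}(\gamma_j\|\eta).$$
Then $\delta_1=0$. Since $a_j$ is $\mathcal F_j$-measurable, we have $\nu_{j+1}=\gamma_{j+1}a_j$. Conditioning on $\mathcal F_{j-1}$ fixes $\gamma_{j+1}$ and gives $a_j$ the law $\nu_j$, so
$$\delta_{j+1}^2=\mathbb E\int\mathcal W(\gamma_{j+1}b,\upsilon)^2\,d\nu_j(b).$$
Lemma 1 and Minkowski's inequality yield
$$\delta_{j+1}\le\delta_j+\frac4p\sqrt{I_{j+1}}.\tag{5}$$

Let $M=(M_1,\dots,M_{\ell-1})$. The number $I_j$ is the mutual information of $U_j$ and $\mathcal F_{j-1}$. By independence of the rotations,
$$I_j=I(U_j;M_1,\dots,M_{j-1}\mid U_1,\dots,U_{j-1})\le I(U_j;M\mid U_1,\dots,U_{j-1}).$$
The chain rule gives $\sum_jI_j\le I(U_1,\dots,U_\ell;M)\le\ell s$. Summing (5) and using the Cauchy-Schwarz inequality, we obtain $\delta_\ell\le4\ell\sqrt s/p$.

Finally, $z$ is $\mathcal F_{\ell-1}$-measurable. The function $\langle z,\cdot\rangle$ is 1-Lipschitz and has norm $p^{-1/2}$ in $L_2(\upsilon)$. Applying (3) conditionally on $\mathcal F_{\ell-1}$, and then Minkowski's inequality, gives $(\mathbb E\langle z,a_\ell\rangle^2)^{1/2}\le p^{-1/2}+\delta_\ell$. □

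## 4 The Lower Bound

### 4.1 Driving a process from the chain

We may assume $128k^4s<n^2$, because otherwise Theorem 1 asserts nothing. Put $\ell=k-1$ and $p=\lfloor n/k\rfloor$. As $s\ge n$, we have $p\ge4$ and $p\ge n/(2k)$.

Divide the first $kp$ coordinates of $w\in\mathbb R^n$ into blocks $w_0,\dots,w_\ell\in\mathbb R^p$. The remaining coordinates of the stimuli will be zero. Define
$$B_0w=w_0-\langle w_0,e\rangle e,\qquad B_jw=\frac{w_j-U_jw_{j-1}}{\sqrt2}\quad(1\le j\le\ell),$$
$$\Pi_+=\sum_{j\text{ odd}}B_j^\top B_j,\qquad\Pi_-=\sum_{j\text{ even}}B_j^\top B_j .$$
Each $B_j^\top B_j$ is an orthogonal projection, and those of equal parity act on disjoint blocks. So $\Pi_+$ and $\Pi_-$ are orthogonal projections. With independent standard Gaussian vectors $g_t$, set
$$\mu=\frac{\sqrt k}2(e,0,\dots,0),\qquad X_t=Y_t\mu+\frac\sigma{\sqrt2}\,\Pi_{Y_t}g_t.\tag{6}$$

The unit vector $a=k^{-1/2}(a_0,\dots,a_\ell)$ is annihilated by all the $B_j$, so $\langle a,X_t\rangle=Y_t/2$. The conditional second moment matrices have norm at most $k/4+\sigma^2/2\le\sigma^2$. Every Gaussian vector satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. Hence (6) belongs to $\mathcal M(n,\sigma,\lambda)$ for all values of the rotations.

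A direction can have a large ratio of signal to noise only if it locates the end of the chain.

**Lemma 2.** *Let $w\in\mathbb R^n$ and let $z$ be a unit vector of which $w_\ell$ is a multiple. If $\langle z,a_\ell\rangle^2\le1/2$, then*
$$\langle w,\mu\rangle^2\le\frac{4k^2}{\sigma^2}\langle w,Nw\rangle.$$

*Proof.* Put $\theta=\langle w_0,e\rangle$. We have $w_0-\theta a_0=B_0w$ and
$$\|w_j-\theta a_j\|\le\sqrt2\|B_jw\|+\|w_{j-1}-\theta a_{j-1}\|.$$
The squared distance of $\theta a_\ell$ from the line through $z$ is at least $\theta^2/2$. Since $N=\sigma^2(\Pi_++\Pi_-)/4$, it follows that
$$\frac{\theta^2}2\le\|w_\ell-\theta a_\ell\|^2\le2k\sum_{j=0}^\ell\|B_jw\|^2=\frac{8k}{\sigma^2}\langle w,Nw\rangle.$$
It remains to substitute $\langle w,\mu\rangle^2=k\theta^2/4$. □

### 4.2 From noise to classification error

The two classes have different covariances, which a metric rule might exploit even when it cannot resolve the means. The next lemma limits this possibility.

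**Lemma 3.** *Suppose the classes are Gaussian. Let $W\succeq0$ and $\kappa=\|N^{1/2}WN^{1/2}\|$. If $\langle\mu,W\mu\rangle\le\rho\kappa$ with $\rho>0$, then $\mathrm{Err}(W)\ge\frac14-\frac32\rho^{1/6}$.*

*Proof.* We may assume $\rho\le1$. Write $Q(x)=\langle x,Wx\rangle$. Let $D_+,D_-,G$ be independent centered Gaussian vectors with covariances $2N_+$, $2N_-$ and $2N$, and put $\pi_y=\Pr\{Q(D_y)<1\}$. Then
$$\mathrm{Err}(W)=\frac{2-\pi_+-\pi_-}4+\frac12\Pr\{Q(G+2\mu)<1\}.\tag{7}$$

Both vectors $(D_+\pm D_-)/\sqrt2$ have the law of $G$, and their $Q$-values add up to $Q(D_+)+Q(D_-)$. If $Q(D_+)<1$ and $Q(D_-)<1$, one of the two values is below 1. Thus $2\Pr\{Q(G)<1\}\ge\pi_+\pi_-$. Without the shift by $2\mu$, the right side of (7) would therefore be at least
$$\frac{1+(1-\pi_+)(1-\pi_-)}4\ge\frac14 .$$

It suffices to show that the shift lowers the probability in (7) by at most $3\rho^{1/6}$. If $\kappa=0$ then $W\mu=0$ and the shift has no effect. Otherwise write
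$$Q(G+2\mu)-Q(G)=4\langle W\mu,G\rangle+4Q(\mu).$$
The first term has variance $32\langle W\mu,NW\mu\rangle\le32\kappa Q(\mu)\le32\rho\kappa^2$. The difference thus has expected absolute value at most $10\sqrt\rho\,\kappa$.

On the other hand, $Q(G)$ is the sum of $2\kappa g^2$, with $g$ standard normal, and an independent variable. The density of $g^2$ is decreasing, so $Q(G)$ falls into any interval of length $x\kappa$ with probability at most $\Pr\{g^2\le x/2\}\le\sqrt{x/\pi}$. By Markov's inequality the loss is at most $\sqrt{x/\pi}+10\sqrt\rho/x$. Take $x=10\rho^{1/3}$. □

### 4.3 From learners to messages

*Proof (of Theorem 1).* Run the learner on the process (6) with random rotations. The probability of at least $k-3$ class changes is at most
$$\frac{m\lambda}{2(k-3)}\le\frac{m\lambda}k.$$
Fix a label sequence with at most $k-4$ changes, and also fix $\omega$ and all the $g_t$. These variables are independent of the rotations.

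During a run of the label $+1$ the stimuli depend only on the odd rotations, and during a run of $-1$ only on the even ones. The two players of section 3 can therefore simulate the learner, sending its state at the end of each run. There are at most $k-3$ runs. We add a constant first message if the first label is $-1$, and further constant messages at the end. Then $W$ is a function of $k-2=\ell-1$ messages of $s$ bits.

Put $w=W\mu/\langle\mu,W\mu\rangle^{1/2}$, or $w=0$ if the denominator vanishes. Then $\langle w,\mu\rangle^2=\langle\mu,W\mu\rangle$, and $ww^\top\preceq W$ by the Cauchy-Schwarz inequality. Let $z=w_\ell/\|w_\ell\|$, or $z=e$ if $w_\ell=0$. As $\mu$ does not depend on the rotations, $z$ is a function of the messages. Theorem 3 and $p\le s$ give
$$\left(\mathbb E\langle z,a_\ell\rangle^2\right)^{1/2}\le\frac{(1+4\ell)\sqrt s}{p}\le\frac{8k^2\sqrt s}{n}.$$
So $\langle z,a_\ell\rangle^2\le1/2$ except with probability $128k^4s/n^2$. In that case Lemma 2 shows, with $\rho=4k^2/\sigma^2$, that
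$$\langle\mu,W\mu\rangle\le\rho\langle w,Nw\rangle\le\rho\|N^{1/2}WN^{1/2}\|\le\rho\operatorname{tr}(WN).$$

This is the first inequality in (1). The second follows from Lemma 3, because $\frac32\cdot2^{1/3}<2$. If $k\le\sigma/2$ and $W$ is a positive multiple of $P$, then $\|P\mu\|^2\le\operatorname{tr}(PN)$, and (2) gives $L_\alpha(P)\le0$ for $\alpha\le1/2$.

The probability bound holds on average over the rotations, hence for some fixed choice of them. □

Two extensions can be read from the proof.

First, memory is restricted only at the class changes. The learner may be told the labels and may use unlimited storage within a run. It may also replay stored data, provided that each class change in the replay is counted. For a recording with a single class change and $n\le s\le n^2/\sigma^4$, a fixed error below $1/4$ thus requires $\Omega(\sigma)$ passes.

Second, only the bound on $\mathrm{Err}$ needs Gaussian noise. If the $g_t$ are uniform on the sphere of radius $\sqrt n$, the covariances are unchanged and the stimuli are bounded. The conclusion $L_\alpha(P)\le0$ is invariant under scaling, so it also holds under the normalization $\|X_t\|\le1/2$ of [9].

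## 5 Matching Algorithms

We describe both learners in real arithmetic and leave room for rounding errors. Suppose a learner uses $J$ stimuli at predetermined times. With probability $0.99$ they all have norm at most $10\sigma\sqrt{nJ}$. All numbers stored below are then bounded by a polynomial in $n\sigma J/\epsilon$, and the reciprocal of such a polynomial is sufficient precision. Words of $O(\log(2n\sigma J/\epsilon))$ bits therefore suffice.

### 5.1 The batch algorithm

*Proof (of Theorem 2, part 1).* The learner accumulates
$$\hat C=\frac1m\sum_{t=1}^mX_tX_t^\top,\qquad \hat D=\frac1m\sum_{t=1}^m(X_t-X_{t-1})(X_t-X_{t-1})^\top .$$
It computes a unit eigenvector $w$ for the largest eigenvalue of $\alpha\hat C-(1-\alpha)\hat D$, and returns $W=ww^\top/\langle w,\hat Cw\rangle$.

The average of $Y_1,\dots,Y_m$ has variance at most $2/(m\lambda)\le1/100$. With probability $0.96$ each class therefore occupies at least a quarter of the sample. In that case $\bar N=m^{-1}\sum_{t=1}^mN_{Y_t}$ satisfies $\bar N\succeq N/2$.

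Given the labels, $\hat C$ has mean $\mu\mu^\top+\bar N$. If there are $\tau$ class changes, the conditional mean of $\hat D$ is within $O(\sigma^2(1+\tau)/m)$ of $2\bar N$. In both sums, terms at distance greater than one are conditionally independent, and the squared Hilbert-Schmidt norm of each term has conditional expectation $O(n^2\sigma^4)$. Consequently
$$\mathbb E\|\hat C-\mu\mu^\top-\bar N\|+\mathbb E\|\hat D-2\bar N\|=O(n\sigma^2\sqrt\lambda).$$
For large $A$, both errors are at most $\alpha/16$, rounding included, with probability $0.96$.

Suppose these events occur and put $\theta=|\langle w,\mu\rangle|$. Comparing $w$ with $a$ gives
$$\alpha\theta^2-(2-3\alpha)\langle w,\bar Nw\rangle\ge\frac\alpha4-\frac\alpha8 .$$
Hence $\theta^2\ge1/8$ and $\langle w,\bar Nw\rangle\le\alpha\theta^2$. It follows that
$$\langle w,Nw\rangle\le2\alpha\theta^2,\qquad\theta^2/2\le\langle w,\hat Cw\rangle\le2\theta^2.$$
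Along $w$, the class means of two stimuli differ by $0$ or $2\theta$. The rule can fail only if their deviations from these means differ by at least $\theta/2$. This difference has second moment $2\langle w,Nw\rangle$, so $\mathrm{Err}(W)\le16\alpha=\epsilon$. □

### 5.2 An algorithm with a constant number of vectors

The second learner applies the classical Chebyshev iteration (see [5]) to the regression of the label on the stimulus. It recovers the labels from averages over short blocks.

Let $r=\lceil6\sigma/\sqrt\epsilon\rceil$. Starting from $u_{-1}=u_0=0$, consider for $0\le i<r$ the recursion
$$u_{i+1}=2u_i-u_{i-1}-\frac1{\sigma^2}\sum_{y=\pm1}\mathbb E\left[X\Big(\langle u_i,X\rangle-\frac{(i+1)y}2\Big)\,\Big|\,Y=y\right]+\xi_{i+1},\tag{8}$$
where the $\xi_i$ are error terms.

**Lemma 4.** *As long as all errors have norm at most $r^{-2}$, the iterates have norm at most $2r+3$. If this holds for all $r$ steps, then $w=u_r/(r+1)$ satisfies*
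$$\mathbb E(\langle w,X\rangle-Y/2)^2\le4\sigma^2/r^2.$$

*Proof.* The matrix $\Gamma=I-C/\sigma^2$ has spectrum in $[0,1]$. Since $\mu=2Ca$, the recursion reads
$$u_{i+1}=2\Gamma u_i-u_{i-1}+2(i+1)(I-\Gamma)a+\xi_{i+1}.$$
Let $q_i(\cos\varphi)=\sin((i+1)\varphi)/\sin\varphi$. These polynomials satisfy $q_{i+1}(x)=2xq_i(x)-q_{i-1}(x)$, and induction gives
$$u_i=(i+1)a-q_i(\Gamma)a+\sum_{j=1}^iq_{i-j}(\Gamma)\xi_j .$$
On $[0,1]$ we have $|q_i|\le i+1$. The last sum thus has norm at most 1, which proves the first claim.

Also $(1-x)q_r(x)^2\le1$ on $[0,1]$, so $\|C^{1/2}q_r(\Gamma)a\|\le\sigma$. Therefore $\|C^{1/2}(w-a)\|\le2\sigma/(r+1)$. The square of the left side is the expectation in question. □

*Proof (of Theorem 2, part 2).* The learner reads $400r+1$ blocks of $b$ consecutive stimuli, starting at multiples of $\lceil1/\lambda\rceil$, and ignores all other stimuli. Here $b$ is a sufficiently large constant times $n^2\sigma^4r^9$, rounded up. For large $A$ the blocks are disjoint, and with probability $0.99$ none contains a class change.

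The learner stores the mean $\hat\mu$ of the first block and calls the class of this block $+1$. This is harmless, since we may change the signs of $Y$, $\mu$ and $a$ simultaneously. In each later block it averages $X$ and $X\langle u_i,X\rangle$, where $u_i$ is the current iterate. It labels the block by the sign of the inner product of the first average with $\hat\mu$. After obtaining a block labelled $+1$ and then a block labelled $-1$, it performs one step of (8) with their averages in place of the expectations. After $r$ steps it returns $W=4ww^\top$, where $w=u_r/(r+1)$.

Condition on a label sequence without changes inside blocks. Each block then consists of independent stimuli, which are also independent of the current iterate. While $\|u_i\|\le2r+3$, each of the two averages has mean squared error $O(r^2n^2\sigma^4/b)$.

Call a block *accurate* if its errors are at most $r^{-3}/10$. As $\|\mu\|\ge1/2$, the blocks are labelled correctly up to the first inaccurate one. Up to that block we also have $\|\xi_i\|\le r^{-2}$, rounding included, so Lemma 4 maintains the bound on the iterates. Chebyshev's inequality and a union bound over the first inaccurate block now show that all blocks are accurate with probability $0.99$.

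It remains to check that there are enough blocks. Given the labels at the starts of earlier blocks, each label has probability at least $(1-e^{-1})/2>1/4$ at the start of the next one. The pattern $+1,-1$, repeated $r$ times, thus appears as a subsequence after at most $8r$ blocks in expectation. With probability $0.98$ it appears within $400r$ blocks.

On all these events Lemma 4 applies. The rule can fail on a pair only if the two residuals $\langle w,X\rangle-Y/2$ differ by at least $1/2$. The residuals are independent and centered, so
$$\mathrm{Err}(W)\le8\,\mathbb E(\langle w,X\rangle-Y/2)^2\le32\sigma^2/r^2\le\epsilon .$$
The learner stores a constant number of vectors and counters, and $m=O(r/\lambda)$. □

*Proof (of Corollary 1).* Choose $c_0>0$ with $2c_0^{1/3}<1/4-\epsilon$, and put $k=\lfloor c_0\sigma\rfloor$. For large $C$ we have $k\ge6$ and $s\ge n$. If $m\le k/(2\lambda)$, Theorem 1 gives $\mathrm{Err}>\epsilon$ with probability at least $1/2-128c_0^4>0.1$.

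The hypotheses imply $\sigma^4\le n$. For large $C$, part 2 of Theorem 2 therefore applies within the available memory and gives the upper bound. □

## 6 Conclusion

A slow process presents its categories one at a time. The batch algorithm can keep a full description of the variation within one category until the next one appears. For two very slow classes, a learner with memory in the range of Corollary 1 has to compensate by seeing the classes alternate. The number of alternations it needs is proportional to the noise amplitude, whatever update rule it uses.

We have not determined the trade-off for memories between $n^2/\sigma^4$ and $n^2$, and we do not claim that the exponent 4 is optimal. The matching algorithms also require $\lambda$ to be polynomially small, so the optimal rate for moderately slow processes is not settled here.

## Appendix: Notation

| Symbol | Meaning | Section |
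|---|---|---|
| $n$, $m$, $s$ | dimension, observation time, bits of memory | 1 |
| $\lambda$, $\sigma$ | redrawing probability, noise amplitude | 1 |
| $a$, $\pm\mu$ | slow direction, class means | 1 |
| $N_y$, $N$ | class covariances and their average | 1 |
| $W$, $\mathrm{Err}(W)$ | learned quadratic form and its error | 1 |
| $\mathcal W$ | quadratic transportation distance | 2.2 |
| $\eta$, $\upsilon$ | uniform laws on $SO(p)$ and on the sphere | 2.2 |
| $U_j$, $a_j$, $M_j$ | rotations, chain vectors, messages | 3 |
| $k=\ell+1$, $p$ | number and dimension of coordinate blocks | 4.1 |
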